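# The Width of a Sound Tube: Two-Sided Bounds for Plan Certification from Scarce Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider certifying a fixed control sequence from a nominal model, finitely many one-step transitions, and bounds on the model error and its first two derivatives. Huang et al. (2026) bound the width of every sound reachable tube from below, using a small perturbation at one isolated query. We prove two-sided bounds that need neither isolation nor small amplitude. The least full-state half-width of a sound tube, measured at its widest slice, lies between $W/(1+2\kappa)$ and $(2e^\kappa-1)W$. Here $W$ is the half-width of a linear image of the error class, and $\kappa$ is the accumulated gain of the dynamics relative to a linear reference. With the identity as reference and a known initial state, one quantity determines the least width under every safety projection, up to factors depending only on $\kappa$, the state dimension, and the slack of a baseline model. On a sampled integrator with $T$ steps, the lower bound rises from $O(T^{-3})$ to its true order $\Theta(1)$. Given a baseline with slack and globally valid error bounds, second-order cone programs produce a sound tube of comparable width. For a scalar state the factor is $1+4(e^\kappa-1)$, and achieving $1+10^{-5}(e^\kappa-1)$ is NP-hard.

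## 1 Introduction

A plan that is safe in a simulator may fail on hardware. One safeguard is to enclose, before execution, every trajectory that the available evidence allows, and to test this tube against the obstacles. When the evidence is a handful of one-step transitions, the tube may be too wide to be useful. The user then needs to know whether a better certifier would help or whether the data are insufficient.

Huang et al. (2026) formalize this problem as a trilemma. Once the plan reaches an unobserved query, an unrestricted model error forces infinite width. A bounded smooth error forces a terminal half-width of at least $a\|PG_{T,\tau}e_k\|-Ca^2$, where $a$ is the amplitude of a bump placed at one time $\tau$. The bump must avoid the data and every other query of the plan, and its amplitude must be small. The bound therefore vanishes as the plan is sampled more finely, and no upper bound matches it. Their certifier, ForeReach, has the opposite weakness. It allows the error to be chosen afresh at each step, although one function acts throughout.

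We evaluate the whole error class along a single baseline rollout, keeping all dependence between time steps. The resulting set is a linear image of the class, and its width controls the nonlinear reachable tube from both sides. The constants depend on a coupling number $\kappa$. For a sampled Lipschitz system, $\kappa$ can be taken to be the Lipschitz constant times the duration of the plan, whatever the number of steps.

Our results are as follows.

- We determine the least full-state tube width up to factors that depend only on $\kappa$ and tend to one as $\kappa\to0$ (Theorem 1). This holds for every data set, plan, and error class of finite coupling. Both lower bounds of Huang et al. follow from the case of a two-element class.
- For their bounded smooth class, a known initial state, and a baseline with slack, we determine the least projected width in the trilemma. The factors depend only on the state dimension, the slack, and the coupling relative to the identity (Theorem 2). A closed-form lower bound adds up the data gaps of all time steps (Corollary 1).
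- Given such a baseline and globally valid bounds, we construct a near-optimal sound tube in polynomial time (Theorem 3). For a scalar state, the best polynomial-time factor is $1+\Theta(e^\kappa-1)$ unless $\mathrm P=\mathrm{NP}$ (Theorem 4).

The two-sided multiplicative bounds concern the widest slice, which is how the trilemma measures informativeness. For a prescribed slice our two-sided bound is additive. Theorem 4 shows that a constant-factor guarantee for such a slice is NP-hard.

## 2 Preliminaries and Problem Setup

### 2.1 Preliminaries

**Sets and widths.** The symbol $\|\cdot\|$ denotes the Euclidean norm and the norms it induces on linear and bilinear maps. We write $\mathbb B(\beta)$ for the closed ball of radius $\beta$ about the origin and $\oplus$ for the Minkowski sum. The projected half-width of a set is $\rho_P(S)=\frac12\sup_{x,y\in S}\|P(x-y)\|$, and $\rho=\rho_I$.

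**Gronwall's inequality.** Let $C,\kappa_s\ge0$ and $\Pi_t=\prod_{s<t}(1+\kappa_s)$, so that $\sum_{s<t}\kappa_s\Pi_s=\Pi_t-1$. If $a_t\le C+\sum_{s<t}\kappa_sa_s$ for all $t\le T$, then induction gives $a_t\le C\Pi_t$. Hence
$$\sum_{s<t}\kappa_sa_s\le C\big(e^{\sum_s\kappa_s}-1\big).\tag{1}$$

### 2.2 Problem Setup

**Dynamics and observations.** We use the model of Huang et al. (2026). State-input pairs $z=(x,u)$ lie in $\mathcal Z=\mathbb R^n\times\mathsf U\subseteq\mathbb R^{d_z}$, where $d_z=n+m$. The dynamics are $x^+=f_0(z)+r(z)$, with $f_0$ known and the residual $r$ unknown. The data are locations $z_1,\dots,z_N$ and observed residuals $\widetilde r_i$. A residual is *consistent* if $|\widetilde r_{i,k}-r_k(z_i)|\le\sigma_k$ for all $i,k$.

Given $H_0,H_1,H_2>0$, the bounded smooth class $\mathfrak C_{\rm sm}$ contains the consistent residuals that are $C^2$ near $\mathcal Z$ and satisfy
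$$\|r(z)\|_\infty\le H_0,\qquad\|Dr(z)\|\le H_1,\qquad\|D^2r(z)\|\le H_2\qquad(z\in\mathcal Z).$$
Put $H_3=\max_k\sigma_k$ and $H=(H_0,H_1,H_2,H_3)$.

**Certification task and least width.** Fix a plan $(u_0,\dots,u_{T-1})$, a bounded initial set $\mathcal X_0$, and a nonzero linear safety projection $P$. A *scenario* $\omega=(x_0,r)$ generates the trajectory
$$x^\omega_{t+1}=F_t^r(x_t^\omega),\qquad F_t^r(x)=f_0(x,u_t)+r(x,u_t).$$
For a family $\Omega$ of scenarios, let $\mathcal R_t=\{x_t^\omega:\omega\in\Omega\}$. A tube $(\mathcal X_0,\dots,\mathcal X_T)$ is *sound* if $\mathcal X_t\supseteq\mathcal R_t$ for every $t$. It is *$\bar\rho$-informative* if $\max_t\rho_P(\mathcal X_t)\le\bar\rho$. A tube with both properties exists exactly when $\bar\rho$ is at least
$$\rho_P^\star=\max_{0\le t\le T}\rho_P(\mathcal R_t).$$
We abbreviate $\rho_I^\star$ to $\rho^\star$.

**Baseline and slack.** Fix a baseline scenario $(x_0^0,r_0)$ with $x_0^0\in\mathcal X_0$. Its trajectory is $x_t^0$ and its queries are $z_t^0=(x_t^0,u_t)$. Whenever the class is $\mathfrak C_{\rm sm}$, we take $r_0\in\mathfrak C_{\rm sm}$ and define the slack vector $\mu$ by
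$$\mu_0=H_0-\sup\|r_0\|_\infty,\qquad\mu_j=H_j-\sup\|D^jr_0\|\quad(j=1,2),$$
$$\mu_3=\min_{i,k}\big(\sigma_k-|\widetilde r_{i,k}-r_{0,k}(z_i)|\big).$$
The baseline has *relative slack* $\theta\in(0,1]$ if $\mu\ge\theta H$ componentwise. Huang et al. assume $\mu_0,\mu_1,\mu_2>0$ for their nonlinear bound. With noiseless data, that assumption is equivalent to positive relative slack.

## 3 Two-Sided Information Limits from One-Step Data

We compare the dynamics with a linear reference.

**Assumption 1 (Deviation gains).** Matrices $A_t$ and numbers $\epsilon_t\ge0$ are given such that, for every $\omega=(x_0,r)\in\Omega$ and $t<T$,
$$\|F_t^r(x_t^\omega)-F_t^r(x_t^0)-A_t(x_t^\omega-x_t^0)\|\le\epsilon_t\|x_t^\omega-x_t^0\|.$$

Let $G_{t,s}=A_{t-1}\cdots A_{s+1}$, with $G_{s+1,s}=I$. The *coupling* is
$$\kappa=\sum_{s<T}\kappa_s,\qquad\kappa_s=\epsilon_s\max_{s<t\le T}\|G_{t,s}\|.$$

For $\mathfrak C_{\rm sm}$ and a $C^1$ nominal model, Assumption 1 can be met for any choice of $A_t$. Take $\epsilon_t=H_1+\sup_x\|D_xf_0(x,u_t)-A_t\|$, with the supremum over a bounded convex set containing $\mathcal R_t$. An affine nominal model allows $\epsilon_t=H_1$. Suppose instead that $f_0=x+\Delta t\,\varphi(x,u)$, where $\varphi$ is $\Lambda$-Lipschitz in $x$, and that $H_1=\Lambda'\Delta t$. Then $A_t=I$ gives $\kappa=(\Lambda+\Lambda')T\Delta t$.

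The *frozen rollout* of a scenario evaluates its residual at the baseline queries:
$$y_0^\omega=x_0-x_0^0,\qquad y_{t+1}^\omega=A_ty_t^\omega+(r-r_0)(z_t^0).\tag{2}$$
Define
$$\mathcal Y_t=\{y_t^\omega:\omega\in\Omega\},\qquad W=\max_t\rho(\mathcal Y_t),\qquad V_t=\sup_\omega\|y_t^\omega\|.$$
The true deviation radius $R_t$ and the correction radius $\beta_t$ are
$$R_t=\sup_\omega\|x_t^\omega-x_t^0\|,\qquad\beta_t=\sum_{s<t}\|G_{t,s}\|\,\epsilon_s(V_s+\beta_s).\tag{3}$$

**Theorem 1 (Two-sided plan-dependent width).** *Let $\Omega$ be any nonempty family that satisfies Assumption 1 and has finite $V_t$.*

*(i) For every $t$, we have $\mathcal R_t\subseteq(x_t^0+\mathcal Y_t)\oplus\mathbb B(\beta_t)$ and $R_t\le V_t+\beta_t$. For every projection $P$,*
$$\big|\rho_P(\mathcal R_t)-\rho_P(\mathcal Y_t)\big|\le\sum_{s<t}\|PG_{t,s}\|\,\epsilon_sR_s.\tag{4}$$

*(ii) If $\Omega$ contains the baseline, then*
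$$\frac{W}{1+2\kappa}\le\rho^\star\le(2e^\kappa-1)\,W.\tag{5}$$
*If also $\nu=\max_t\sum_{s<t}\|G_{t,s}\|\epsilon_s<1$, then $W/(1+2\nu)\le\rho^\star\le W(1+\nu)/(1-\nu)$.*

The form with $\nu$ suits stable systems, where $\nu$ can remain small at every horizon.

**Remark 1 (The single-bump bounds).** Let $\Omega$ consist of the two scenarios $(x_0^0,r_0\pm a\phi e_k)$ of Huang et al., and take $A_s=DF_s^{r_0}(x_s^0)$. Then $\rho_P(\mathcal Y_T)=a\|PG_{T,\tau}e_k\|$, and $R_s=0$ for $s\le\tau$. For $s>\tau$, their hypotheses give $R_s\le aM_s$ and allow $\epsilon_s=\frac12\overline H_saM_s$, where $M_s$ and $\overline H_s$ are their growth and curvature constants. The right side of (4) is then at most their term $C_{T,\tau,P}a^2$, which yields their Theorem 2. At $t=\tau+1$ the right side vanishes for every amplitude, which yields their Theorem 1.

Inequality (5) concerns the full state, whereas the trilemma concerns a projection. The class $\mathfrak C_{\rm sm}$ admits perturbations in every direction, and this lets us remove the additive term in (4) at the widest slice. For $b\in\mathbb R^4_{\ge0}$, let $\mathcal K(b)$ contain the scalar functions $g$ that are $C^2$ near $\mathcal Z$ and satisfy
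$$|g|\le b_0,\quad\|Dg\|\le b_1,\quad\|D^2g\|\le b_2\ \text{ on }\mathcal Z,\qquad|g(z_i)|\le b_3\ \text{ for all }i.$$
The *exposure* of the plan is
$$E(b)=\max_{t\le T}\ \sup_{g\in\mathcal K(b)}\ \sum_{s<t}g(z_s^0).$$
It is nondecreasing and positively homogeneous in $b$. Apart from $b$, it depends only on the locations of the samples and the queries.

**Theorem 2 (Width under every projection).** *Let $\Omega=\mathcal X_0\times\mathfrak C_{\rm sm}$ satisfy Assumption 1 with $A_t=I$, and put $\Gamma=2e^\kappa-1$. For every nonzero $P$,*
$$\frac{E(\mu)}{\Gamma}\le\frac{\rho_P^\star}{\|P\|}\le\Gamma\big(\rho(\mathcal X_0)+\sqrt n\,E(H)\big).\tag{6}$$
*In particular, if $\mathcal X_0$ is a point and the baseline has relative slack $\theta$, then*
$$\frac{\theta}{\Gamma}\,\|P\|\,E(H)\le\rho_P^\star\le\sqrt n\,\Gamma\,\|P\|\,E(H).\tag{7}$$

Queries may repeat, cluster, or coincide with samples. For an explicit bound, assume $\mu_0,\mu_1,\mu_2>0$, let $d_t=\min_i\|z_t^0-z_i\|$, and set
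$$\psi(d)=\begin{cases}\mu_2d^2/4,&d\le2\mu_1/\mu_2,\\ \mu_1d-\mu_1^2/\mu_2,&d>2\mu_1/\mu_2,\end{cases}\qquad E_{\rm gap}=\sum_{t<T}\min\{\mu_0,\ \mu_3+\psi(d_t)\}.$$

**Corollary 1 (Data gaps add up).** *In the setting of (6), with $\mu_0,\mu_1,\mu_2>0$, we have $E(\mu)\ge E_{\rm gap}$. Every sound tube satisfies*
$$\max_t\rho_P(\mathcal X_t)\ge\frac{\|P\|E_{\rm gap}}{\Gamma},\qquad\rho_P(\mathcal X_T)\ge(2-e^\kappa)\,\|P\|E_{\rm gap}.$$

The terminal bound is informative when $\kappa<\ln2$. The proof constructs one admissible function that is large in all the gaps at once, so the spacing between queries plays no role.

**Corollary 2 (Quantitative trilemma).** *In the setting of (7), a sound $\bar\rho$-informative tube exists if $\bar\rho\ge\sqrt n\,\Gamma\|P\|E(H)$. None exists if $\bar\rho<\theta\|P\|E(H)/\Gamma$. In the latter case, consider a randomized certifier that, for each scenario, returns a tube missing its trajectory with probability at most $\alpha$. It returns a $\bar\rho$-informative tube with probability at most $2\alpha$.*

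The proofs are in Appendix B.

## 4 Method

Theorem 1(i) supplies a sound tube once the sets $\mathcal Y_t$ are enclosed. These sets depend on a residual through finitely many values, so we need to know which values can occur together. In this section $\mathcal X_0$ is a box and $\mathsf U=\mathbb R^m$, so the declared bounds hold on all of $\mathbb R^{d_z}$.

For $b_0,b_1,b_2>0$, let $\mathcal F(b)$ contain the $C^1$ functions on $\mathbb R^{d_z}$ with $|g|\le b_0$, $\|\nabla g\|\le b_1$, and $b_2$-Lipschitz gradient. The following tool is derived in Appendix A from the insertion operator of Bernard (2010).

**Proposition 1 (Jointly attainable values).** *Let $\mathcal S\subset\mathbb R^{d_z}$ be finite. Numbers $(w_p)_{p\in\mathcal S}$ are the values of some $g\in\mathcal F(b)$ if and only if there are vectors $\xi_p,\zeta_{pq}$ of norm at most $b_1$ such that*
$$|w_p|+\frac{\|\xi_p\|^2}{2b_2}\le b_0\qquad(p\in\mathcal S),\tag{8}$$
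$$w_p-w_q+\frac{\|\xi_p-\zeta_{pq}\|^2+\|\xi_q-\zeta_{pq}\|^2}{2b_2}\le\zeta_{pq}^\top(p-q)\qquad(p\ne q).\tag{9}$$

Let $\mathfrak C_{\rm cw}\supseteq\mathfrak C_{\rm sm}$ be the class of consistent residuals with every coordinate in $\mathcal F(H_0,H_1,H_2)$. Let $\widehat{\mathcal Y}_t$ be the frozen set of $\mathcal X_0\times\mathfrak C_{\rm cw}$. Take $\mathcal S$ to be the set of samples and queries. The support function of $\widehat{\mathcal Y}_t$ is then a second-order cone program. Its constraints are (8)–(9) for each coordinate, the data constraints, the initial box, and the recursion (2).

Choose a finite set $\mathcal V=-\mathcal V\subset\mathbb B(1)$ and a number $\gamma$ such that $\|y\|\le\gamma\max_{v\in\mathcal V}v^\top y$ for all $y$. The coordinate directions allow $\gamma=\sqrt n$. In fixed dimension, a net of constant size allows any fixed $\gamma>1$.

**Algorithm 1 (Frozen-rollout tube).**

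*Input:* the data, $H$, $\sigma$, $\mathcal X_0$, the baseline values $z_t^0$ and $r_0(z_t^0)$, the slack $\theta$, the gains $(A_t,\epsilon_t)$, and $(\mathcal V,\gamma)$.

1. For $t=0,\dots,T$ and $v\in\mathcal V$, compute $c_t(v)=\max\{v^\top y:y\in\widehat{\mathcal Y}_t\}$.
2. Set $\widehat V_t=\gamma\max_vc_t(v)$, and compute $\widehat\beta_t$ from (3) with $\widehat V$ in place of $V$.
3. Set $\mathcal Q_t=\{y:v^\top y\le c_t(v)\text{ for all }v\in\mathcal V\}$.
4. Return $\mathcal X_0$ and the slices $\mathcal X_t=(x_t^0+\mathcal Q_t)\oplus\mathbb B(\widehat\beta_t)$ for $t\ge1$.

The plan is certified when every $P\mathcal X_t$ misses the unsafe set.

**Theorem 3 (Containment and near-optimal width).** *Let $\mathsf U=\mathbb R^m$, let $\mathcal X_0$ be a box, and let $\Omega=\mathcal X_0\times\mathfrak C_{\rm sm}$ satisfy Assumption 1. Suppose $\mu_j\ge\theta H_j$ for $j=0,1,2$, with $\theta>0$. For rational input and $\eta\in(0,1)$, Algorithm 1 can be run in time polynomial in the input length and $\log(1/\eta)$ so that its tube is sound and*
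$$\max_t\rho(\mathcal X_t)\le\gamma\chi\,(4e^\kappa-3)\,\rho^\star+\eta,\qquad\chi=1+\frac{\sqrt n-1}{\theta}.$$
*For $n=1$ we may take $\gamma\chi=1$. If Assumption 1, soundness, and $\rho^\star$ refer to $\mathfrak C_{\rm cw}$ instead, then $\chi$ may be replaced by $1$ in every dimension.*

In the setting of (7), we have $\|P\|\rho^\star\le\sqrt n\,\Gamma^2\rho_P^\star/\theta$. The same tube is therefore near-optimal under every projection, with this extra factor. The next result shows that the growth in $\kappa$ in Theorem 3 is necessary for efficient certification.

**Theorem 4 (Limits of efficient certification).** *Fix a rational $\kappa>0$ and assume $\mathrm P\ne\mathrm{NP}$. Consider deterministic algorithms that receive the input of Theorem 3 with $n=m=1$, run within its time bound, and return a sound tube of rational intervals.*

*(i) No such algorithm guarantees*
$$\max_t\rho(\mathcal X_t)\le\big(1+10^{-5}(e^\kappa-1)\big)\rho^\star+\eta$$
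*on all inputs of coupling $\kappa$. This holds even when $f_0(x,u)=-x$, $\mathcal X_0=\{0\}$, $\sigma=0$, and all observed residuals are zero.*

*(ii) For any constant $C$, no such algorithm guarantees $\rho(\mathcal X_T)\le C\rho(\mathcal R_T)+\eta$ on all inputs of coupling at most $\kappa$.*

The reduction uses the unknown function as a memory. Its values at unobserved inputs encode a cut of a graph, and the plan reads these values one edge at a time. Appendices C and D contain the proofs.

## 5 Examples

Both comparisons are analytic. They use $n=m=1$, $\mathcal X_0=\{0\}$, $P=1$, $T\ge2$, and one noiseless observation with residual zero.

### 5.1 Sampled Integrator

Let $f_0=x+u/T$, $u_t=1$, and $H_0=H_1=H_2=1/(2T)$. Place the observation at $(-2,1)$. With $r_0=0$ we have $\kappa=1/2$ and $d_t\ge2$, so $E_{\rm gap}=1/2$. Corollary 1 and the amplitude bound give
$$0.17<\tfrac12(2-\sqrt e)\le\rho(\mathcal R_T)\le\tfrac12.$$

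The bump of Huang et al. has radius less than half the query spacing, here $1/(2T)$. To rise from a flat zero to one within that distance, it needs a second derivative of at least $8T^2$. Its amplitude, and hence their bound, is at most $1/(16T^3)$. This is below $10^{-5}$ at $T=20$. Any other baseline has consecutive queries at most $3/(2T)$ apart and gains at most $\sqrt e$, so their bound remains $O(T^{-3})$.

### 5.2 Alternating System

Let $f_0=-x$ and $u_t=T$, and place the observation at the origin. Use the componentwise Lipschitz class of ForeReach, with both constants equal to $1/T$. Its residual envelope has half-width at least one at every step. ForeReach therefore abstains or reaches a half-width of at least $T$.

Apply Theorem 1 to the same class, with $r_0=0$, $A_t=-1$, and $\epsilon_t=1/T$. All queries coincide, so $y_t^\omega$ alternates between $0$ and $r(0,T)\in[-1,1]$. Thus $V_t\le1$, and (1) gives $\beta_t\le e-1$. The sound tube of Theorem 1(i) has half-width at most $e$ for every $T$.

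## 6 Related Work

**Information limits.** The closest work is Huang et al. (2026), from which we take the model, the smooth class, and the use of a baseline with symmetric perturbations. The exposure is a radius of information for partial sums, in the sense of optimal recovery (Traub, Wasilkowski, and Woźniakowski 1988). Kacewicz (2017) proves tight worst-case rates for initial-value problems with nonadaptive information. Liu et al. (2026) bound the number of trajectory endpoints needed to estimate a reachable set. Those results are worst-case rates in the sample size. Ours hold for each given data set and plan.

**Perturbation estimates.** Two-sided estimates of global error by accumulated local error go back to the analysis of difference schemes (Spijker 1971, 1974). Theorem 1 applies that idea uniformly over a class of residuals. Cangelosi and Heinkenschloss (2024) derive a continuous-time analogue of (2), and use it with pointwise error bounds to obtain approximate upper estimates. Our bounds are nonasymptotic and two-sided, and they retain the constraints that link different queries.

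**Structural information.** Pointwise envelopes are known under Lipschitz assumptions (McShane 1934; Milanese and Novara 2004), higher-order regularity (Sabug and Kerrigan 2026), and kernel norms (Lahr et al. 2026). Zhang et al. (2026) propagate sets of data-consistent parametric models with algebraically exact set operations.

Exact interpolation with a Lipschitz gradient is due to Wells (1973) and Le Gruyer (2009). Taylor, Hendrickx, and Glineur (2017) use such conditions to turn worst cases over functions into finite convex programs. Daniilidis et al. (2018) construct extensions by sup-inf convolution, and Azagra and Mudarra (2021) also treat bounded and Lipschitz extensions. Proposition 1 follows this line, using the regularization of Lasry and Lions (1986) in the form given by Bernard (2010).

**Computational limits.** Reductions from maximum cut are classical in robustness analysis with uncertain matrices (Poljak and Rohn 1993). Theorem 4 needs only one state and one input, and it identifies the order of the best factor at every coupling.

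## 7 Conclusion

At bounded coupling, the least width of a sound tube is determined up to constants by the values that the error class can take jointly along one rollout. With a baseline that has slack, this locates the threshold of the trilemma and gives an efficient certifier of comparable width. All guarantees depend on the declared bounds being true. The best constants in (7) remain open, as does the necessity of the factor $\chi$ under operator-norm declarations.

## Appendix A. Smooth Insertion and Interpolation

Fix $b_0,b_1,b_2>0$. For bounded $f:\mathbb R^{d_z}\to\mathbb R$, define
$$\mathsf If(z)=\inf_y\Big[f(y)+\frac{b_2}2\|z-y\|^2\Big],\qquad\mathsf Sf=-\mathsf I(-f).$$
Both operators are monotone, fix constants, and commute with translations and with adding constants. They therefore preserve uniform bounds and Lipschitz bounds. The definitions also give $\mathsf If\le f\le\mathsf Sf$ and $\mathsf{SI}f\le f\le\mathsf{IS}f$.

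The next lemma is due to Lasry and Lions (1986) and Bernard (2010). We include the proof because the constants matter.

**Lemma S1.** *Let $f$ be $b_1$-Lipschitz with $|f|\le b_0$.*

*(a) We have $\mathsf{SII}f\in\mathcal F(b)$ and $\mathsf{II}f\le\mathsf{SII}f\le f$.*

*(b) If $Q^-\le f\le Q^+$, where $Q^\pm$ is a quadratic with Hessian $\pm b_2I$, then $Q^-\le\mathsf{SIIS}f\le Q^+$.*

*Proof.* (a) The inequalities follow from the properties above. Since $\mathsf{II}f(y)=\inf_{y'}[f(y')+\frac{b_2}4\|y-y'\|^2]$, the function $k(y)=\mathsf{II}f(y)-\frac{b_2}4\|y\|^2$ is concave.

Put $g=\mathsf{SII}f$. Then $g+\frac{b_2}2\|\cdot\|^2$ is a supremum of affine functions, so it is convex. Moreover,
$$g(z)-\frac{b_2}2\|z\|^2=\sup_y\big[k(y)-b_2\|z-y/2\|^2\big]$$
is concave, because the bracket is jointly concave. Every mollification of $g$ therefore has its Hessian between $-b_2I$ and $b_2I$. Passing to the limit shows that $g$ is $C^1$ with $b_2$-Lipschitz gradient. The other two bounds are inherited from $f$.

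(b) Write $Q^-=c-\frac{b_2}2\|\cdot-o\|^2$. If a bounded $f'$ satisfies $f'\ge Q^-$, then $\mathsf If'(o)\ge c$, and hence $\mathsf{SI}f'\ge Q^-$. Symmetrically, $f\le Q^+$ implies $\mathsf{IS}f\le Q^+$. Taking $f'=\mathsf{IS}f\ge f$ gives $Q^-\le\mathsf{SI}f'\le f'\le Q^+$. ∎

**Lemma S2.** *Let $r:\mathbb R^{d_z}\to\mathbb R^n$ be $C^1$, with $\sup\|r\|_\infty<b_0$, $\sup\|Dr\|<b_1$, and $\operatorname{Lip}(Dr)<b_2$. For every finite $\mathcal S$, some $C^\infty$ map agrees with $r$ on $\mathcal S$ and satisfies the same three bounds.*

*Proof.* Let $r_\delta$ be a mollification of $r$. It increases none of the three quantities and converges uniformly to $r$. Fix functions $\phi_p\in C_c^\infty$ that equal one at $p$ and zero on the rest of $\mathcal S$. The correction $\sum_p(r(p)-r_\delta(p))\phi_p$ tends to zero in $C^2$. Add it to $r_\delta$ for small $\delta$. ∎

### Proof of Proposition 1

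**Reformulation.** Define $Q_p^\pm(z)=w_p+\xi_p^\top(z-p)\pm\frac{b_2}2\|z-p\|^2$. Completing the square gives
$$\max_y\,[Q_p^-(y)-\zeta^\top y]=w_p-\zeta^\top p+\frac{\|\xi_p-\zeta\|^2}{2b_2},$$
$$\min_z\,[Q_q^+(z)-\zeta^\top z]=w_q-\zeta^\top q-\frac{\|\xi_q-\zeta\|^2}{2b_2}.$$
Thus (8) says that $Q_p^-\le b_0$ and $Q_p^+\ge-b_0$ everywhere. Likewise, (9) says that
$$Q_p^-(y)-Q_q^+(z)-\zeta_{pq}^\top(y-z)\le0\quad\text{for all }y,z.\tag{S1}$$

**Necessity.** Take $\xi_p=\nabla g(p)$. Taylor's inequality gives $Q_p^-\le g\le Q_p^+$, and (8) follows. It also gives
$$Q_p^-(y)-Q_q^+(z)\le b_1\|y-z\|\quad\text{for all }y,z.\tag{S2}$$
For each $(y,z)$, the minimum of the left side of (S1) over $\|\zeta\|\le b_1$ is therefore nonpositive. That expression is continuous, concave in $(y,z)$, and affine in $\zeta$ on a compact convex set. The minimax theorem (Sion 1958) lets us exchange the supremum over $(y,z)$ with this minimum. A single $\zeta_{pq}$ thus satisfies (S1).

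**Sufficiency.** Inequality (S1) also holds for $p=q$, with $\zeta_{pp}=\xi_p$. Hence (S2) holds for all pairs. Put
$$f(y)=\min\Big\{b_0,\ \min_q\inf_z\big[Q_q^+(z)+b_1\|y-z\|\big]\Big\}.$$
This function is $b_1$-Lipschitz. By (8) and (S2), it satisfies $|f|\le b_0$ and $Q_p^-\le f\le Q_p^+$ for every $p$. Lemma S1(a), applied to $\mathsf Sf$, shows that $g=\mathsf{SIIS}f$ belongs to $\mathcal F(b)$. Lemma S1(b) gives $Q_p^-\le g\le Q_p^+$, so $g(p)=w_p$. ∎

## Appendix B. Proofs of the Width Bounds

### Proof of Theorem 1

**Deviation identity.** Fix a scenario and let $h_t=x_t^\omega-x_t^0$. Adding and subtracting $F_t^r(x_t^0)$ gives
$$h_{t+1}=A_th_t+(r-r_0)(z_t^0)+q_t,\qquad\|q_t\|\le\epsilon_t\|h_t\|.$$
Subtracting (2), we obtain
$$h_t-y_t^\omega=\sum_{s<t}G_{t,s}q_s.\tag{S3}$$

**Individual slices.** Suppose $R_s\le V_s+\beta_s$ for all $s<t$. Then (S3) gives $\|h_t-y_t^\omega\|\le\beta_t$, so $R_t\le V_t+\beta_t$. Induction proves this bound and the inclusion.

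For any two scenarios, (S3) shows that $P(x_t^\omega-x_t^{\omega'})$ and $P(y_t^\omega-y_t^{\omega'})$ differ by at most $2\sum_{s<t}\|PG_{t,s}\|\epsilon_sR_s$. Taking suprema proves (4).

**Lower bound for the tube.** If $\Omega$ contains the baseline, then $x_s^0\in\mathcal R_s$, so $R_s\le2\rho^\star$. Inequality (4) with $P=I$ gives
$$\rho(\mathcal Y_t)\le\Big(1+2\sum_{s<t}\|G_{t,s}\|\epsilon_s\Big)\rho^\star.\tag{S4}$$
The sum is at most $\min\{\kappa,\nu\}$, which proves both lower bounds.

**Upper bound for the tube.** Since $0\in\mathcal Y_t$, we have $V_t\le2W$. By (S3), $R_t\le2W+\sum_{s<t}\kappa_sR_s$. Inequality (1) bounds the last sum by $2W(e^\kappa-1)$. Then (4) gives $\rho^\star\le(2e^\kappa-1)W$.

If $\nu<1$, then (S3) gives $\max_tR_t\le2W/(1-\nu)$. By (4), $\rho^\star\le W+2\nu W/(1-\nu)$. ∎

### Proof of Theorem 2

**Upper bound.** For $r,r'\in\mathfrak C_{\rm sm}$, each function $\pm(r_k-r_k')/2$ lies in $\mathcal K(H)$. Every coordinate of $\sum_{s<t}(r-r')(z_s^0)$ therefore has magnitude at most $2E(H)$. Since $A_t=I$, we get $W\le\rho(\mathcal X_0)+\sqrt nE(H)$. Now use $\rho_P^\star\le\|P\|\rho^\star$ and (5).

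**Two consistent systems.** Let $v$ be a unit right singular vector of $P$ for its largest singular value. Then $\|Ph\|\ge\|P\|\,|v^\top h|$ for all $h$. With $\varrho=\rho_P^\star/\|P\|$, it follows that
$$|v^\top(x-x')|\le2\varrho\qquad(x,x'\in\mathcal R_t).\tag{S5}$$
Fix $g\in\mathcal K(\mu)$. By the definition of the slacks, both residuals $r_0\pm gv$ belong to $\mathfrak C_{\rm sm}$. Start both systems at $x_0^0$ and put $S_t=\sum_{s<t}g(z_s^0)$. Identity (S3) becomes
$$h_t^\pm=\pm S_tv+\sum_{s<t}q_s^\pm,\qquad\|q_s^\pm\|\le\epsilon_s\|h_s^\pm\|.\tag{S6}$$

**The projected width controls the full deviation.** By (S5), the component of $h_t^\pm$ along $v$ has magnitude at most $2\varrho$. By (S6), the orthogonal component comes only from the terms $q_s^\pm$. Thus
$$\|h_t^\pm\|\le2\varrho+\sum_{s<t}\epsilon_s\|h_s^\pm\|.$$
Inequality (1) gives $\sum_{s<t}\|q_s^\pm\|\le2\varrho(e^\kappa-1)$. Applying (S5) and (S6) to the two perturbed trajectories yields
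$$2\varrho\ge v^\top(h_t^+-h_t^-)\ge2S_t-4\varrho(e^\kappa-1).$$
Hence $S_t\le\Gamma\varrho$ for every $t$ and $g$, which proves (6). Finally, $\mu\ge\theta H$ implies $E(\mu)\ge\theta E(H)$, which gives (7). ∎

### Proof of Corollary 1

**One function for all gaps.** Apply Lemma S1(a), with budgets $(\mu_0,\mu_1,\mu_2)$, to
$$f(z)=\min\{\mu_0,\ \mu_3+\mu_1\min_i\|z-z_i\|\}.$$
Infimal convolution commutes with finite minima, and $\psi(d)=\min_{0\le y\le d}[\mu_1y+\mu_2(d-y)^2/4]$. Therefore
$$\mathsf{II}f(z)=\min\{\mu_0,\ \mu_3+\psi(\min_i\|z-z_i\|)\}.$$
The function $g=\mathsf{SII}f$ is thus nonnegative, is at most $\mu_3$ at every sample, and satisfies $\sum_{t<T}g(z_t^0)\ge E_{\rm gap}$.

For $0<\lambda<1$, Lemma S2 gives a member of $\mathcal K(\mu)$ that equals $\lambda g$ at all samples and queries. Letting $\lambda\uparrow1$ proves $E(\mu)\ge E_{\rm gap}$. The first width bound now follows from (6).

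**Terminal slice.** Assume $e^\kappa<2$, since the claim is trivial otherwise. For the member of $\mathcal K(\mu)$ just constructed, $0\le S_t\le S_T$ and $S_T\ge\lambda E_{\rm gap}$. By (S6) and (1), $\sum_{s<T}\|q_s^\pm\|\le(e^\kappa-1)S_T$. Hence $v^\top(h_T^+-h_T^-)\ge2(2-e^\kappa)\lambda E_{\rm gap}$. Let $\lambda\uparrow1$. ∎

### Proof of Corollary 2

The existence and nonexistence claims follow from (7). If $\bar\rho<\rho_P^\star$, some two scenarios have projected separation greater than $2\bar\rho$ at some time. Every $\bar\rho$-informative tube misses one of their trajectories. The certifier has the same input in both scenarios, so the union bound gives $2\alpha$. ∎

## Appendix C. Proof of Theorem 3

**Width of the ideal tube.** Let $k_t=\sum_{s<t}\kappa_s$. Inequality (S4) gives $\rho(\mathcal Y_t)\le(1+2k_t)\rho^\star$. From (S3) and $R_s\le2\rho^\star$, we also have $V_t\le2(1+k_t)\rho^\star$. We claim that
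$$\beta_t\le2\rho^\star(2\Pi_t-2-k_t).$$
If this holds for all $s<t$, then $V_s+\beta_s\le2\rho^\star(2\Pi_s-1)$. Multiplying by $\kappa_s$ and summing proves it for $t$. Consequently,
$$\rho(\mathcal Y_t)+\beta_t\le(4\Pi_t-3)\rho^\star\le(4e^\kappa-3)\rho^\star.\tag{S7}$$

**Cost of the componentwise relaxation.** Clearly $\mathcal Y_t\subseteq\widehat{\mathcal Y}_t$. Let $r\in\mathfrak C_{\rm cw}$ and $0<\lambda<1/\chi$. Then $\|Dr\|\le\sqrt nH_1$ and $\operatorname{Lip}(Dr)\le\sqrt nH_2$.

The residual $(1-\lambda)r_0+\lambda r$ is consistent, and its amplitude is at most $(1-(1-\lambda)\theta)H_0<H_0$. Its two derivative bounds are at most
$$\big((1-\lambda)(1-\theta)+\lambda\sqrt n\big)H_j=(1-\theta+\lambda\theta\chi)H_j<H_j\qquad(j=1,2).$$
By Lemma S2, a member of $\mathfrak C_{\rm sm}$ has the same values at all samples and queries. Since $\mathcal X_0$ is convex, $\lambda\widehat{\mathcal Y}_t\subseteq\mathcal Y_t$. Letting $\lambda\uparrow1/\chi$ gives
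$$\rho(\widehat{\mathcal Y}_t)\le\chi\rho(\mathcal Y_t),\qquad V_t\le\widehat V_t\le\gamma\chi V_t.$$
If the declared class is $\mathfrak C_{\rm cw}$, then $\widehat{\mathcal Y}_t=\mathcal Y_t$, and these inequalities hold with $\chi=1$.

**Containment and width.** The recursion (3) is linear with nonnegative coefficients, so $\beta_t\le\widehat\beta_t\le\gamma\chi\beta_t$. Since $\mathcal Y_t\subseteq\mathcal Q_t$, Theorem 1(i) proves soundness. For $y,y'\in\mathcal Q_t$,
$$\|y-y'\|\le\gamma\max_v\,[c_t(v)+c_t(-v)]\le2\gamma\rho(\widehat{\mathcal Y}_t).$$
Thus $\rho(\mathcal X_t)\le\gamma\chi(\rho(\mathcal Y_t)+\beta_t)$. With (S7), this is the stated bound in exact arithmetic.

**Running time.** Consider a convex body that has a polynomial-time separation oracle, contains a ball of radius $2^{-\ell}$, and lies in $\mathbb B(2^\ell)$. The ellipsoid method maximizes a linear function over it, to accuracy $2^{-\ell}$, in time polynomial in $\ell$ and the input length (Grötschel, Lovász, and Schrijver 1988).

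After substituting (2), each program splits into a maximization over the initial box and one program per residual coordinate. The latter have bounded variables and explicit convex quadratic constraints. Only the inner ball needs verification.

Put $\theta'=\theta/2$. Each coordinate of $r_0$ supplies a solution of (8)–(9) for the budgets $(1-\theta')H_j$. Replace $\zeta_{pq}$ by $\zeta_{pq}+\delta_{pq}(p-q)$, where
$$\delta_{pq}=\frac{\theta'}2\min\Big\{H_2,\frac{H_1}{\|p-q\|}\Big\}.$$
Use the inequality $\|a+a'\|^2\le\|a\|^2/(1-\theta')+\|a'\|^2/\theta'$. It shows that (9), for the full budgets, holds with margin at least
$$\Big(\delta_{pq}-\frac{\delta_{pq}^2}{\theta'H_2}\Big)\|p-q\|^2\ge\frac{\delta_{pq}}2\|p-q\|^2.$$
Constraint (8) holds with margin $\theta'H_0$, and the norm constraints hold with margin $\theta'H_1/2$. The data constraints confine individual variables to rational intervals, and we eliminate any variable whose interval is a point. All margins and all remaining interval lengths are at least $2^{-\rm poly}$, so the feasible set contains a ball of radius $2^{-\rm poly}$.

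Round every $c_t(v)$ and $\|G_{t,s}\|$ upward, which preserves soundness. The recursion (3) amplifies these errors by at most $2^{\rm poly}$. A number of digits polynomial in the input length and $\log(1/\eta)$ therefore keeps the added half-width below $\eta$. ∎

## Appendix D. Proof of Theorem 4

We use the following consequence of the $16/17$ hardness of maximum cut (Håstad 2001; Trevisan et al. 2000). Given a graph with $M$ edges and a number $K$, it is NP-hard to distinguish a maximum cut of at least $K$ from one of at most $0.95K$. We may assume $M/2\le K\le M$, since the other cases are trivial. Taking disjoint copies makes $M$ exceed any fixed constant.

**Parameters.** Put
$$T_1=2004M,\qquad J=\lceil200(1+\kappa)\rceil,\qquad T=J(T_1+2),\qquad L=\kappa/T,$$
$$Y=4000LK,\qquad\vartheta=2+0.96Y,\qquad\Delta=10^{-5}(e^\kappa-1),\qquad\delta=10^{-5}\min\{1,\kappa\}.$$
Take $M$ large enough that $Le^\kappa\le1/3$. We have $\delta\le\Delta$, $L(T_1+2)=\kappa/J\le0.005$, and $Y\le0.01$. Also,
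$$Y\ge2000LM\ge\frac{0.99\kappa}{J}\ge\frac{\kappa}{204(1+\kappa)}\ge\frac{1-e^{-\kappa}}{408}.\tag{S8}$$

Let $f_0=-x$, $\mathcal X_0=\{0\}$, $\sigma=0$, $H_0=1$, $H_1=L$, and $H_2=c_0L/\delta$. Here $c_0$ is an integer upper bound on the $L^1$ norm of the gradient of a fixed smooth probability density supported in the unit disk. Supply the baseline $r_0=0$, with $\theta=1$, $A_t=-1$, and $\epsilon_t=L$. The coupling is $LT=\kappa$.

**Data and plan.** Choose distinct nonnegative integer multiples of $2/L$ as input values, called *sites*. There is a site $\mathsf v_i$ for each vertex $i$. There are also sites $\mathsf o_j,\mathsf f_j,\mathsf b_j$ for $j\in\{0,1\}$. The data record residual zero at the six points $(0,\mathsf o_j)$ and $(\pm\vartheta,\mathsf b_j)$.

Whenever the plan uses $\mathsf o$, $\mathsf f$, or $\mathsf b$ at time $t$, the subscript is $t\bmod2$. The plan has three phases.

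1. For each edge $\{i,i'\}$, apply $\mathsf v_i,\mathsf v_{i'}$, then $\mathsf o$ for 2000 steps, then $\mathsf v_{i'},\mathsf v_i$. This phase ends at time $T_1$.
2. Apply $\mathsf f$ for two steps.
3. Apply $\mathsf b$ until time $T$.

The instance has size polynomial in that of the graph.

**The edge phase.** Let $r$ be any consistent $L$-Lipschitz function with $|r|\le1$. This includes every member of $\mathfrak C_{\rm sm}$. The variable $w_t=(-1)^{t+1}x_t$ satisfies
$$w_{t+1}=w_t+(-1)^tr(x_t,u_t).$$
Let $\bar w_t$ solve the same recursion with $r(0,u_t)$ in place of $r(x_t,u_t)$, starting from zero. Put $\ell_t=w_t-\bar w_t$ and $a_i=r(0,\mathsf v_i)\in[-1,1]$.

In the block of edge $\{i,i'\}$, the values of $\bar w_t$ are $0$, then $a_i$, then $a_i-a_{i'}$ repeated 2001 times, then $a_i$. The next block again starts at zero. In particular, $|\bar w_t|\le2$ for $t\le T_1$, and $\bar w_{T_1}=0$. Since $|\ell_{t+1}|\le(1+L)|\ell_t|+L|\bar w_t|$, we obtain
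$$|\ell_t|\le e^{0.005}L\sum_{\{i,i'\}}\big(2000|a_i-a_{i'}|+4\big)<0.011\qquad(t\le T_1).\tag{S9}$$

**A small maximum cut gives a narrow tube.** The sum $\sum_{\{i,i'\}}|a_i-a_{i'}|$ is convex in $a$. Its maximum over the cube is attained at a vertex and equals twice the maximum cut. If that cut is at most $0.95K$, then (S9) and $M\le2K$ give
$$|\ell_t|\le e^{0.005}\cdot3808\,LK\le0.96Y.$$
Thus $|x_t|\le\vartheta$ during the edge phase. The same holds during the next two steps, because $|x_{T_1}|\le0.96Y$ and $|r|\le1$.

In the last phase, the data imply $|r(x,\mathsf b_j)|\le L(\vartheta-|x|)$ for $|x|\le\vartheta$. Since $L\le1$, the interval $[-\vartheta,\vartheta]$ is invariant. Hence
$$|x_t|\le\vartheta\ \text{ for all }t\le T,\qquad\rho^\star\le\vartheta.\tag{S10}$$

**A large cut gives an escaping trajectory.** Let $a_i\in\{\pm1\}$ define a cut with at least $K$ edges. Prescribe
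$$r(x,\mathsf v_i)=a_i,\qquad r(x,\mathsf o_j)=(-1)^j\min\{1,L|x|\},$$
$$r(x,\mathsf f_j)=(-1)^j,\qquad r(x,\mathsf b_j)=(-1)^j\min\{1,L(|x|-\vartheta)_+\}.$$
These profiles fit the data. Distinct sites are at least $2/L$ apart, so the profiles form an $L$-Lipschitz function on the union of their lines. Extend it to the plane with the same constant (McShane 1934), and clip it to $[-1,1]$.

During the edge phase, $L|w_t|\le3L\le1$. The error $\ell_t$ therefore increases by $L|w_t|$ at each $\mathsf o$ step and is unchanged at the other steps. At the $\mathsf o$ steps of a cut edge, $|w_t|\ge2-0.011$. Hence $\ell_{T_1}\ge2000KL\cdot1.989\ge0.99Y$.

After the two $\mathsf f$ steps, $w_t-\vartheta$ lies in $[0.03Y,1]$. Each remaining step multiplies this difference by $1+L$. The clipping is inactive because $Le^\kappa\le1/3$. Using $\ln(1+L)\ge L-L^2/2$ and $\kappa L/2\le1/(6e)$, we find
$$(1+L)^{T-T_1-2}\ge\exp(\kappa-0.005-\kappa L/2)\ge0.93e^\kappa.$$
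With (S8), this gives $|x_T|\ge\vartheta+0.0279\,Ye^\kappa\ge\vartheta+6\Delta$.

**Smoothing the witness.** The function $\operatorname{sign}(r)(|r|-L\delta)_+$ is $L$-Lipschitz and vanishes within distance $\delta$ of every sample. Convolve it with the fixed density scaled to radius $\delta$. The result $\hat r$ is consistent and satisfies
$$|\hat r|\le1,\qquad\|D\hat r\|\le L,\qquad\|D^2\hat r\|\le c_0L/\delta,\qquad|\hat r-r|\le2L\delta.$$
Thus $\hat r\in\mathfrak C_{\rm sm}$. Its trajectory obeys $|\hat x_{t+1}-x_{t+1}|\le(1+L)|\hat x_t-x_t|+2L\delta$. Hence $|\hat x_T-x_T|\le2\delta(e^\kappa-1)\le2\Delta$.

The data are symmetric in $x$, so $-\hat r(-x,u)$ also belongs to $\mathfrak C_{\rm sm}$. It generates the trajectory $-\hat x_t$. Therefore
$$\rho^\star\ge|\hat x_T|\ge\vartheta+4\Delta.\tag{S11}$$

**Part (i).** Run an algorithm with the stated guarantee at $\eta=\delta$. In case (S10), its maximal half-width is at most $(1+\Delta)\vartheta+\delta\le\vartheta+3.01\Delta$. In case (S11), soundness makes it at least $\vartheta+4\Delta$. Since $\Delta$ is a fixed positive constant, the output distinguishes the two cases in polynomial time.

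**Part (ii).** Use $f_0(x,u)=-\alpha(u)x$, where $\alpha$ is a fixed smooth function equal to one on $[0,\infty)$ and zero on $(-\infty,-1]$. The first $T$ steps are unchanged. Append one step at the new site $\mathsf z=-2/L$, with $A_T=0$ and $\epsilon_T=L$. Then $x_{T+1}=r(x_T,\mathsf z)$.

Choose an integer $Q>3C/\Delta$. At the new site, add zero-residual observations at $Q+1$ equally spaced states in $[-\vartheta,\vartheta]$, including both endpoints. In the small-cut case, (S10) gives $\rho(\mathcal R_{T+1})\le L\vartheta/Q$.

In the large-cut case, prescribe the additional profile $r(x,\mathsf z)=\min\{1,L(|x|-\vartheta)_+\}$ before extending and smoothing. By (S11), symmetry, and $4L\Delta\le1$,
$$\rho(\mathcal R_{T+1})\ge4L\Delta-2L\delta\ge2L\Delta.$$
With $\eta=L\delta/2$, a factor-$C$ algorithm returns a terminal half-width below $1.2L\Delta$ in the first case and at least $2L\Delta$ in the second. It therefore distinguishes them. The new instance has coupling $\kappa+L\le2\kappa$, so running the construction with $\kappa/2$ proves the claim. ∎
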